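# Interpolation by neural networks in the metric space: short proofs by residual correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the three theorems of Cao, Lin and Xu on interpolation by feed-forward neural networks (FNNs) at $n$ nodes of a metric space lying at distinct distances from a reference point. First, for a non-polynomial analytic activation function on a bounded space, one Taylor expansion bounds the error of their network, and the error can be made zero when the inner weights are small. Second, for a bounded sigmoidal activation function, one geometric series gives both the exact interpolation FNN and its distance from the approximate one. The tail condition $\delta_\sigma(A)<1/(4n)$ is relaxed to $\delta_\sigma(A)<1/(2n-1)$, which is best possible for this network over the class of bounded sigmoidal functions.

*Keywords:* Neural networks; Approximate interpolation; Exact interpolation; Metric space; Residual correction

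## 1. Introduction

Let $x_1,\dots,x_n$ be distinct points of a metric space $(X,d)$, let $y=(y_1,\dots,y_n)\in\mathbb R^n$, and consider the samples

$$\{(x_1,y_1),\dots,(x_n,y_n)\}.\tag{1}$$

A feed-forward neural network (FNN) $N$ is an *exact interpolation FNN* for (1) if $N(x_i)=y_i$ for every $i$. It is an *$\varepsilon$-approximate interpolation FNN* if $|N(x_i)-y_i|<\varepsilon$ for every $i$.

When the inner weights may be chosen freely, the existence of exact interpolation FNNs is well understood. Sontag [1] derived it from approximate interpolation, and proofs by linear independence are given in [2, Theorem 5.1] and [3]. Explicit networks in Euclidean space were studied by Li [4] and by Llanas and Sainz [5]. Cao, Lin and Xu [6] constructed explicit networks in metric spaces and proved three theorems about them. Their Theorem 1, for analytic activation functions, rests on a lemma of [4] on the approximation of monomials. Their Theorem 2 gives exact interpolation with prescribed sigmoidal neurons, by row operations on a determinant and diagonal dominance. Their Theorem 3 then compares the exact and approximate networks by a separate matrix perturbation argument.

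Here we obtain exact interpolation in both cases in the same way: apply the approximate construction to its own residual, repeat, and add the results. In the sigmoidal case the only estimate required is a telescoping sum. It yields Theorems 2 and 3 of [6] together, with a weaker hypothesis and a smaller constant, and no determinant, matrix or invertibility criterion is used. In the analytic case, the lemma of [4] is replaced by the observation that the interpolating polynomial is the Taylor polynomial of the network. Two constants and the range of a parameter in [6] need adjusting when the bound is applied to that explicit network. Remark 1 explains this and also derives the theorem as printed.

The networks below are those of [6], and the series is the classical Neumann series. Residual iteration was used by Fasshauer and Zhang [7] to pass from quasi-interpolation to radial basis function interpolation, and by Lin, Zeng and Zhang [8] for learning with constructive networks. A matrix form of estimate (9), with $2n+1$ in place of $2n-1$, occurs in the proof of Theorem 3 of [6], after existence has been established. Our point is that this estimate can be read directly from the network and makes a separate existence proof unnecessary. For bare existence with free inner weights, we claim no improvement on [2,3].

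Section 2 contains the correction principle and treats analytic activation functions. Section 3 constructs the exact sigmoidal FNN and shows that the tail condition is sharp. Section 4 compares it with the approximate FNN.

## 2. Interpolation FNNs with analytic activation function

We begin with the principle used for both types of network. Let $Q$ be a linear map from $\mathbb R^n$ to the real functions on $X$. Its *residual map* $R:\mathbb R^n\to\mathbb R^n$ is defined by

$$(Rz)_i:=z_i-(Qz)(x_i).$$

**Proposition 1.** *Suppose that $\|Rz\|\le q\|z\|$ for all $z$, for some norm on $\mathbb R^n$ and some $0\le q<1$. Then there is exactly one $z$ for which $Qz$ interpolates (1), and*

$$\|z-y\|\le\frac{q}{1-q}\|y\|.\tag{2}$$

**Proof.** The interpolation conditions read $z-Rz=y$. Since $\|R^my\|\le q^m\|y\|$, the series

$$z:=y+Ry+R^2y+\cdots$$

converges, solves this equation and satisfies (2). The difference $w$ of two solutions satisfies $\|w\|=\|Rw\|\le q\|w\|$, so $w=0$. □

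Now suppose that $\xi\in X$ and $b>0$ are such that

$$t_i:=d(\xi,x_i)\ \text{ are distinct},\qquad \sup_{x\in X}d(\xi,x)\le b,\tag{3}$$

and let $\sigma:[0,b]\to\mathbb R$ be analytic and not a polynomial. Each derivative of $\sigma$ has finitely many zeros, so we may fix $\beta\in[0,b)$ with $\sigma^{(j)}(\beta)\ne0$ for $0\le j<n$.

Fix distinct $\theta_0,\dots,\theta_{n-1}\in[0,b]$, and let $(c_{jk})$ be the inverse of their Vandermonde matrix. Thus, for $0\le j,m<n$, the sum $\sum_k c_{jk}\theta_k^m$ is $1$ if $j=m$ and $0$ otherwise. Call $h\in(0,1]$ *admissible* if

$$J_h:=[\beta,\ \beta+hb\max_k\theta_k]\subset[0,b].$$

All sufficiently small $h>0$ are admissible.

Let $P(t)=\sum_{j=0}^{n-1}C_jt^j$ be the polynomial with $P(t_i)=y_i$ for all $i$. The network of [6] is $N_a(x):=F(d(\xi,x))$, where

$$F(t):=\sum_{k=0}^{n-1}a_k\,\sigma(\theta_kht+\beta),\qquad a_k:=\sum_{j=0}^{n-1}\frac{C_jc_{jk}\,j!}{h^j\sigma^{(j)}(\beta)}.\tag{4}$$

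Put $K:=\max_{J_h}|\sigma^{(n)}|$ and

$$C(y):=\sum_{j=0}^{n-1}|C_j|,\qquad M:=K\max_{0\le j<n}\frac{j!}{|\sigma^{(j)}(\beta)|\,(n-1)!}\sum_{k=0}^{n-1}|c_{jk}|(b\theta_k)^n.$$

**Theorem 1.** *Assume (3), and let $\sigma$ be analytic on $[0,b]$ and not a polynomial.*

*(i) For every admissible $h$,*

$$|N_a(x_i)-y_i|\le \frac1n\,C(y)Mh,\qquad 1\le i\le n.$$

*(ii) For all sufficiently small $h>0$, some linear combination of the same $n$ neurons $\sigma(\theta_khd(\xi,x)+\beta)$ interpolates (1) exactly.*

**Proof.** For $0\le m<n$, (4) gives

$$F^{(m)}(0)=h^m\sigma^{(m)}(\beta)\sum_k a_k\theta_k^m=m!\,C_m.$$

So $P$ is the Taylor polynomial of $F$ at $0$ of order $n-1$. For $0\le t\le b$, Lagrange's remainder formula yields

$$|F(t)-P(t)|\le\frac{Kh^n}{n!}\sum_k|a_k|(b\theta_k)^n\le\frac Mn\sum_{j=0}^{n-1}|C_j|h^{n-j}\le\frac1n\,C(y)Mh.$$

Taking $t=t_i$ proves (i).

The map $Q:y\mapsto N_a$ is linear, $C(y)$ is a norm on $\mathbb R^n$ independent of $h$, and $M$ stays bounded as $h\to0$. By (i), the operator norm of $R$ is $O(h)$. Hence Proposition 1 applies for small $h$, which proves (ii). □

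**Remark 1.** Theorem 1 of [6] asserts that for every $h>0$ there exists an FNN whose error at the nodes is at most $CMh$. There $C$ omits the term $|C_0|$, and $M$ is formed with $\max_{[-1,1]}|\sigma^{(n)}|$. This assertion follows from (ii), since the error is zero. The network can also be written with the given $h$: apply (ii) with a small $h'\le h$, and replace $\theta_k$ by $\theta_kh'/h\in[0,b]$.

Part (i) is the estimate for the particular network (4). Here the arguments of $\sigma$ must lie in its domain, and $\sigma^{(n)}$ must be bounded where it is evaluated. The condition $h\le1$ is also used in [6], in the step $h^{n-j}\le h$. Finally, $|C_0|$ cannot be omitted for this network. Indeed, for $n=b=2$, $\sigma=\exp$, $(\theta_0,\theta_1)=(1,2)$ and $y=(1,1)$, we have $C_1=0$, whereas $F(t)=1-(e^{ht}-1)^2\neq1$ for $t>0$.

## 3. Exact interpolation FNN with sigmoidal activation function

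Let $\sigma:\mathbb R\to\mathbb R$ be bounded and sigmoidal, that is, with limits $0$ at $-\infty$ and $1$ at $+\infty$. For $A>0$ put

$$\delta=\delta_\sigma(A):=\sup_{t\ge A}\max\{|1-\sigma(t)|,\,|\sigma(-t)|\}.$$

Then $\delta\to0$ as $A\to\infty$. From now on $n\ge2$ and $t_i:=d(x_1,x_i)$, and we assume that the nodes are numbered so that

$$0=t_1<t_2<\dots<t_n.\tag{5}$$

The strict inequalities are implicit in [6], whose networks have the gaps $t_{j+1}-t_j$ as denominators. With $\Delta_j:=t_{j+1}-t_j$ for $j<n$ and $\Delta_n:=\Delta_{n-1}$, the neurons of [6] are

$$\varphi_j(x):=\sigma\Big(A-2A\,\frac{d(x_1,x)-t_j}{\Delta_j}\Big),\qquad 1\le j\le n.$$

At $x=x_i$, the argument of $\sigma$ is at least $A$ if $i\le j$, and at most $-A$ if $i>j$. Therefore

$$|\mathbf 1_{\{i\le j\}}-\varphi_j(x_i)|\le\delta.\tag{6}$$

For $z\in\mathbb R^n$, always with the convention $z_{n+1}:=0$, define

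$$Qz:=\sum_{j=1}^n(z_j-z_{j+1})\varphi_j,\qquad V(z):=\sum_{j=1}^n|z_j-z_{j+1}|.$$

The map $z\mapsto(z_j-z_{j+1})_{j=1}^n$ is a linear bijection of $\mathbb R^n$, because $z_i=\sum_{j\ge i}(z_j-z_{j+1})$. In particular, $V$ is a norm.

**Theorem 2.** *Let $\sigma$ be bounded and sigmoidal, assume (5), and suppose that*

$$q:=(2n-1)\,\delta_\sigma(A)<1.\tag{7}$$

*Then there are unique $c_1,\dots,c_n\in\mathbb R$ such that $N_e^A:=\sum_{j=1}^nc_j\varphi_j$ is an exact interpolation FNN for (1).*

**Proof.** Writing $z_i$ as the telescoping sum above and using (6), we get

$$|(Rz)_i|=\Big|\sum_{j=1}^n(z_j-z_{j+1})\big(\mathbf 1_{\{i\le j\}}-\varphi_j(x_i)\big)\Big|\le\delta\,V(z).\tag{8}$$

So the first $n-1$ terms of $V(Rz)$ are each at most $2\delta V(z)$, and the last is at most $\delta V(z)$. Hence

$$V(Rz)\le(2n-1)\,\delta\,V(z)=qV(z).\tag{9}$$

Proposition 1 gives a unique $z$ such that $Qz$ interpolates (1), and the coefficients are $c_j=z_j-z_{j+1}$. □

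The hypothesis $\delta_\sigma(A)<1/(4n)$ implies (7), so Theorem 2 of [6] follows. The next proposition shows that (7) cannot be relaxed in general.

**Proposition 2.** *Let $n\ge2$, $A>0$, $X=\mathbb R$ and $x_i=i$. There is a continuous bounded sigmoidal $\sigma$ with $\delta_\sigma(A)=1/(2n-1)$ such that, for some $y$, no combination $\sum_jc_j\varphi_j$ interpolates (1).*

**Proof.** Put $\eta:=1/(2n-1)$. For integers $m$ set

$$\sigma((2m+1)A):=\begin{cases}\mathbf 1_{\{m\ge0\}}-(-1)^m\eta,&|m|<n,\\ \mathbf 1_{\{m\ge0\}},&|m|\ge n,\end{cases}$$

and let $\sigma$ be linear between consecutive points. Then $\delta_\sigma(A)=\eta$, and

$$\varphi_j(x_i)=\sigma\big((2(j-i)+1)A\big)=\mathbf 1_{\{i\le j\}}-(-1)^{j-i}\eta.$$

Take $z_i=(-1)^i$ for $1\le i\le n$. Since $\sum_j(-1)^j(z_j-z_{j+1})=2n-1$, we obtain

$$(Qz)(x_i)=z_i-(-1)^i(2n-1)\eta=0,\qquad 1\le i\le n.$$

Thus the linear map $z\mapsto((Qz)(x_i))_{i=1}^n$ of $\mathbb R^n$ is not injective, and so it is not surjective. □

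## 4. Approximate interpolation FNN with sigmoidal activation function and its error

The approximate interpolation FNN of [6] is

$$N_a^A:=\sum_{j=1}^{n-1}(y_j-y_{j+1})\varphi_j+y_n\varphi_n=Qy.$$

By (8), its error at each node is at most $\delta_\sigma(A)V(y)$. It is therefore an $\varepsilon$-approximate interpolation FNN for all large $A$. Under (7) it is also the first term of the series

$$N_e^A=Qy+QRy+QR^2y+\cdots,$$

so the comparison of the two networks needs no new estimate. Write $\|\sigma\|:=\sup_{t\in\mathbb R}|\sigma(t)|$.

**Theorem 3.** *Under the hypotheses of Theorem 2, for every $x\in X$,*

$$|N_e^A(x)-N_a^A(x)|\le\frac{(2n-1)\delta_\sigma(A)\,\|\sigma\|}{1-(2n-1)\delta_\sigma(A)}\Big(\sum_{j=1}^{n-1}|y_j-y_{j+1}|+|y_n|\Big).$$

**Proof.** Write $N_e^A=Qz$ as in the proof of Theorem 2. By (2),

$$|N_e^A(x)-N_a^A(x)|=|Q(z-y)(x)|\le\|\sigma\|\,V(z-y)\le\frac{q\,\|\sigma\|}{1-q}\,V(y).\qquad\square$$

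If $\delta_\sigma(A)<1/(4n)$, then $q\le(2n+1)\delta_\sigma(A)<1$. Since $s/(1-s)$ increases on $[0,1)$, Theorem 3 of [6], which has $2n+1$ in place of $2n-1$, follows.

**Remark 2.** If two nodes are equidistant from $x_1$, the neurons $\varphi_j$ are not all defined. However, the proofs of Theorems 2 and 3 use only the fact that $d(x_1,\cdot)$ takes distinct values at the nodes. For arbitrary distinct nodes it may be replaced by

$$\rho(x):=\sum_{k=1}^n\lambda^{k-1}d(x_k,x).$$

For $i\ne j$, the difference $\rho(x_i)-\rho(x_j)$ is a polynomial in $\lambda$ whose coefficient of $\lambda^{i-1}$ is $-d(x_i,x_j)\ne0$. Hence $\rho$ separates the nodes for all but finitely many $\lambda$. Fix such a $\rho$ and renumber the nodes so that $t_i:=\rho(x_i)$ increases. Theorems 2 and 3 then hold for the modified neurons, with the same proofs.

## References

[1] E.D. Sontag, Feedforward nets for interpolation and classification, J. Comput. System Sci. 45 (1992) 20–48.

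[2] A. Pinkus, Approximation theory of the MLP model in neural networks, Acta Numer. 8 (1999) 143–195.

[3] V.-R. Constantinescu, I. Popescu, Approximation and interpolation of deep neural networks, arXiv:2304.10552.

[4] X. Li, Interpolation by ridge polynomials and its application in neural networks, J. Comput. Appl. Math. 144 (2002) 197–209.

[5] B. Llanas, F.J. Sainz, Constructive approximate interpolation by neural networks, J. Comput. Appl. Math. 188 (2006) 283–308.

[6] F.L. Cao, S.B. Lin, Z.B. Xu, Constructive approximate interpolation by neural networks in the metric space, Math. Comput. Modelling 52 (2010) 1674–1681.

[7] G.E. Fasshauer, J.G. Zhang, Iterated approximate moving least squares approximation, in: Advances in Meshfree Techniques, Springer, 2007.

[8] S.B. Lin, J.S. Zeng, X.Q. Zhang, Constructive neural network learning, arXiv:1605.00079.
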